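# Sharp high-fidelity capacities of a Hopfield-like network with sparse and dense encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the autoassociative network of Kang and Toyoizumi, which stores each example of a concept as the sum of a sparse, independent pattern and a dense, correlated one. Its capacities have been estimated by approximating replica mean-field equations. We prove matching upper and lower bounds with exact leading constants. The network size tends to infinity first, the tolerated error fraction then tends to zero, and retrieval is required under every zero-temperature update order. We treat sparse examples, dense examples (for weak correlation and a weak sparse component), and dense concepts (when each has many examples), away from the boundaries where their capacities vanish. The formulas contain two effects missing from the earlier ones. A sparse example is disturbed by its own dense partner, and both kinds of example can be lost in an avalanche toward their concept. For very sparse codes and many examples per concept, we also find the largest load at which one set of synapses retrieves both sparse examples and concepts, optimized over the strength of the two encodings.

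## I. Introduction

An associative memory should keep similar experiences apart, and it should also extract what they share. Sparse, independent patterns suit the first task because many of them can be stored [1]. Dense, correlated patterns suit the second because their Hebbian sum creates an attractor near their common prototype [2]. Kang and Toyoizumi [3] combined both codes in one network, motivated by the two input pathways of hippocampal area CA3.

The main result of Ref. [3] is a set of capacity formulas for sparse examples, dense examples, and dense concepts. The formulas rest on the replica-symmetric ansatz and on further approximations checked numerically. Its authors also note that they did not find a universal scaling law for concepts. The rigorous results that we know, beginning with Newman's energy barriers [4], concern networks with a single encoding.

Here we determine the capacities of the mixed network in the limit of small retrieval error, for worst-case update order. Section II defines the model and outlines the method. Section III gives a sharp formula for each target type, with the parameter range in which we prove it, and compares it with Ref. [3].

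In Sec. IV we ask how much capacity is lost when the two codes share synapses. Let $\alpha_{\rm S}$ be the capacity of a purely sparse network for examples, and $\alpha_{\rm D}$ that of a purely dense network for concepts. For very sparse codes and many examples per concept, the best mixture retrieves both up to the load $\alpha_*$ given by

$$
\frac1{\alpha_*}=\frac1{\alpha_{\rm S}}+\frac1{\alpha_{\rm D}}+\frac{2}{\sqrt{R\,\alpha_{\rm S}\alpha_{\rm D}}},\qquad R=1+(s-1)c^4. \tag{1}
$$

Here $s$ is the number of examples per concept and $c$ is their correlation with it. Section V discusses related work and limitations. All proofs are in Appendices A–E.

## II. The model

### A. Patterns and architecture

There are $N$ neurons with states $S_i\in\{0,1\}$, and $p=\lfloor\alpha N\rfloor$ concepts with $s$ examples each. The other parameters are a density $0<a\le\frac12$, a correlation $0<c<1$, and a dense storage strength $0\le\gamma\le\frac12$.

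Concept entries $\psi^i_\mu$ are fair bits. A dense example entry $\psi^i_{\mu\nu}$ agrees with $\psi^i_\mu$ with probability $(1+c)/2$. A sparse example entry $\xi^i_{\mu\nu}$ equals 1 with probability $a$ and 0 otherwise. All these choices are independent. Put

$$
\eta^i_{\mu\nu}=(1-2\gamma)(\xi^i_{\mu\nu}-a),\qquad \zeta^i_{\mu\nu}=\gamma(2\psi^i_{\mu\nu}-1),\qquad x^i_\mu=(\eta^i_{\mu\nu}+\zeta^i_{\mu\nu})_{\nu\le s}\in\mathbb R^s .
$$

As in Ref. [3], the weights and the energy at threshold $\theta$ are

$$
J_{ij}=\frac1N\sum_\mu x^i_\mu\cdot x^j_\mu\quad(i\ne j),\qquad J_{ii}=0,\qquad H(S)=-\tfrac12S^{\mathsf T}JS+\theta\sum_iS_i .
$$

We use the abbreviations

$$
P=(1-2\gamma)^2a(1-a),\qquad \Gamma^2=P+\gamma^2,\qquad \kappa=\gamma c/\Gamma,\qquad L=s\gamma^2c^2 .
$$

The covariance of $x^i_\mu$ is $C=\Gamma^2[(1-\kappa^2)I+\kappa^2\mathbf 1\mathbf 1^{\mathsf T}]$, and we set

$$
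V=\operatorname{Tr}C^2=s\Gamma^4\bigl(1+(s-1)\kappa^4\bigr).
$$

### B. Overview of the method

By symmetry, the target $\omega$ may be taken to be $\xi_{11}$, $\psi_{11}$, or $\psi_1$. Its density $\rho$ is $a$ in the first case and $\frac12$ otherwise.

The *type* of a neuron is the list of its entries in concept 1 and in that concept's examples. For a random type, we write $\psi,\omega,\xi_\nu,\eta_\nu,\zeta_\nu,x_\nu$ without neuron or concept indices, and put $\chi=2\psi-1$ and $\tau=2\omega-1$. We show that the energy cost of flipping one neuron of the target has the limiting distribution of

$$
M=\tau(f+\sigma z-\theta),\qquad f=x\cdot\mathbb E[\omega x],\qquad \sigma^2=\rho\alpha V, \tag{2}
$$

where $z$ is an independent standard Gaussian.

Equation (2) alone does not decide retrieval, because errors interact. We bound that interaction uniformly over sets of errors. The upper bound gives energy barriers, and the lower bound lets us construct downhill paths. When $L$ is large, a few errors that agree with the concept make further such errors favorable, and an avalanche follows.

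## III. $T=0$ capacities

### A. Retrieval regimes

A *descent* is a sequence of single-neuron flips, each of which strictly lowers $H$. A *fixed point* is a state with no such flip. Fix a tolerance $0<\epsilon<\frac14$.

A target $\omega$ is *stable* if every descent from it stays within Hamming distance $\epsilon\rho N$. It is *protected* if

$$
H(S)\ge H(\omega)+bN\quad\text{for every }S\text{ at distance }\lfloor\delta N\rfloor\text{ from }\omega,
$$

where $b>0$ and $0<\delta\le\epsilon\rho$ do not depend on $N$. This is Newman's criterion [4]. A protected target is stable.

For a given kind of target, we classify loads as follows, with all parameters fixed as $N\to\infty$.

- A load $\alpha>0$ is *achievable* if, for some $\theta$, all targets are protected with probability tending to one.
- It is *excluded* if, for each $\theta$, no target is stable with probability tending to one.

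We then take any sequence of parameters $(\epsilon,a,c,\gamma,s)$ with $\epsilon\to0$, and put $\ell=\log(1/\epsilon)$. We write $\alpha_{\rm c}\sim A$ if, for every fixed $\iota>0$, eventually all $\alpha\le(1-\iota)A$ are achievable and all $\alpha\ge(1+\iota)A$ are excluded. We write $\alpha_{\rm c}=0$ if eventually every load is excluded.

### B. Capacity formulas

**Theorem 1.** Along any parameter sequence with $\epsilon\to0$, the following hold.

1. *Sparse examples.* Let $\ell_1=\log\max\{1/\epsilon,L\}$ and $\ell_0=\ell_1+\log(1/a)$. If $\limsup\gamma<\frac14$, then
$$
\alpha_{\rm c}\sim\frac{a(1-a)^2(1-2\gamma)^2(1-4\gamma)^2}{2s\Gamma^4\bigl(1+(s-1)\kappa^4\bigr)\bigl(\sqrt{\ell_0}+\sqrt{\ell_1}\bigr)^2}. \tag{3}
$$
If $\gamma\ge\frac14$, then $\alpha_{\rm c}=0$. There is no restriction on $a$, $c$, or $s$.

2. *Dense examples.* Let $\ell_2=\log\max\{1/\epsilon,sc^2\}$. Assume $\gamma>0$, $c\ell\to0$, and $P/\gamma^2\le e^{-\ell_2}/\ell_2^3$. If $\limsup sc^3<1$, then
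$$
\alpha_{\rm c}\sim\frac{(1-sc^3)^2}{4s\,\ell_2}. \tag{4}
$$
If $\liminf sc^3>1$, then $\alpha_{\rm c}=0$.

3. *Dense concepts.* Assume $s\gamma c/\ell\to\infty$, and let $w=2\ell(1-\kappa^2)/(s\kappa^2)$. If $\limsup w<1$, then
$$
\alpha_{\rm c}\sim\frac{(1-w)\,s\kappa^4}{4\ell\bigl(1+(s-1)\kappa^4\bigr)}. \tag{5}
$$
If $\liminf w>1$, then $\alpha_{\rm c}=0$.

When avalanches play no role, the upper bounds hold for every update order.

**Proposition 2.** Assume the hypotheses of Eq. (3), (4), or (5). For Eq. (3), assume also $\epsilon(1+L)\ell_0\to0$. For Eq. (4), assume also $\epsilon\ell sc^2\to0$. Fix $\iota>0$. Eventually, for each load at least $1+\iota$ times the stated capacity and each $\theta$, with probability tending to one no fixed point lies within distance $\epsilon\rho N$ of any target.

### C. Comparison with the mean-field formulas

1. *Sparse examples.* Reference [3] gives the order of magnitude $(1-2\gamma)^4a/(V|\log a|)$. Equation (3) confirms this order when $\ell_1=O(|\log a|)$ and $\gamma$ stays below and away from $\frac14$, and it supplies the constant. It also replaces a factor $(1-2\gamma)^2$ by $(1-4\gamma)^2$. The reason is that a sparse cue recalls the whole stored sum $\eta+\zeta$, whereas Ref. [3] keeps only $\eta$ in the condensed term. Finally, avalanches lower the capacity by a factor of order $\log L$ as $L\to\infty$.

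2. *Dense examples.* For $\Gamma\approx\gamma$, the formula of Ref. [3] amounts to a total load $\alpha s\approx(1-3sc^3)/18$. Equation (4) places the limiting number of examples at $c^{-3}$, and the load vanishes quadratically there. Once $sc^2>1/\epsilon$, the total load also decays like $1/\log(sc^2)$. This loss can begin well before $s$ reaches $c^{-3}$.

3. *Dense concepts.* Reference [3] uses the scaling $sc^2$ at larger densities and $sc^{3/2}$ at smaller ones. Equation (5) depends on $a$, $c$, and $\gamma$ only through $\kappa$. For fixed $\gamma>0$, with $c\to0$ and $\alpha\ell\to0$, the boundary found in Appendix D becomes
$$
s_{\rm c}\kappa^2\sim2\ell\,\bigl(1+2\alpha/\kappa^2\bigr)
$$
at every density. This answers the scaling question of Ref. [3] in the high-fidelity limit.

The simulations in Ref. [3] accept much larger errors than we do, so these statements do not contradict them.

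## IV. Joint retrieval and heteroassociation

### A. Capacity at the optimal $\gamma$

Define

$$
\alpha_{\rm S}=\frac1{2sa\bigl(\sqrt{\ell+\log(1/a)}+\sqrt\ell\bigr)^2},\qquad \alpha_{\rm D}=\frac{sc^4}{4\ell R}.
$$

Under the hypotheses below, these are asymptotically Eq. (3) at $\gamma=0$ and Eq. (5) at $\gamma=\frac12$. Let $\alpha_*$ be given by Eq. (1), and let $\gamma_*$ be the unique solution of

$$
\gamma^2/P=\sqrt{\alpha_{\rm S}/(R\alpha_{\rm D})}. \tag{6}
$$

**Theorem 3.** Assume $\epsilon\to0$, $a\le\epsilon^3$, and $sc^2/\ell\to\infty$. For every fixed $\iota>0$, the following eventually hold.

1. If $\gamma=\gamma_*$ and $\alpha\le(1-\iota)\alpha_*$, there is a single threshold at which all sparse examples and all concepts are protected, with probability tending to one.
2. If $\alpha\ge(1+\iota)\alpha_*$, then for every $\gamma\in[0,\frac12]$ the load is excluded for sparse examples or for concepts. Separate thresholds for the two therefore do not help.

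Since $R\ge1$, Eq. (1) gives

$$
\tfrac14\min\{\alpha_{\rm S},\alpha_{\rm D}\}\le\alpha_*\le\min\{\alpha_{\rm S},\alpha_{\rm D}\}.
$$

Sharing synapses thus costs at most a factor of four relative to two dedicated networks. It costs nothing to leading order when one dedicated capacity is much smaller than the other. The last term of Eq. (1) comes from the products of sparse and dense entries in $J$.

### B. Consequence for heteroassociation

Reference [3] shows numerically that raising the threshold can carry a concept to one of its sparse examples. This cannot happen at the capacity-optimal mixture.

**Corollary 4.** In the setting of Theorem 3(1), let $\theta$ be any threshold at which the probability that some sparse example is stable does not tend to zero. Then, with probability tending to one, all concepts are protected at $\theta$. In particular, no descent leads from a concept to a sparse example.

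## V. Discussion

We have obtained sharp high-fidelity capacities for the three target types of Ref. [3], and for joint retrieval, in the parameter ranges of Theorems 1 and 3. The principal new features are the joint law (1), the restriction $\gamma<\frac14$, and the avalanche logarithms $\log L$ and $\log(sc^2)$.

The single-encoding limits agree with earlier predictions. At $\gamma=0$ with $\ell=o(|\log a|)$, Eq. (3) reduces to the Tsodyks–Feigel'man value $\alpha s\sim1/(2a|\log a|)$ [1]. Concept formation from dense examples goes back to Fontanari [2]. Equation (5) has the form of a signal-to-noise condition, and such conditions for dense networks appear in Refs. [5, 6]. More recently, Stojnic [7] estimated their concept capacity by random duality, with an approximation for the condensed term. Callegaris and Kabashima [8] developed a dynamical mean-field theory for block-correlated patterns.

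The use of a union bound over a Hamming sphere is due to Newman [4]. For the classical model, Talagrand [9] and Feng, Shcherbina, and Tirozzi [10] improved the capacity bounds, and Refs. [10, 11] bound the retrieval error from below. Löwe treated correlated and biased patterns [12, 13], and Löwe and Vermet [14] treat patterns with about $\log N$ active neurons. The limiting free energy of the classical model has also been identified [15]. To our knowledge, none of these works determines capacities for superposed sparse and dense codes. Our construction of descents adapts the smallest-last ordering of graph theory [16].

We do not determine exact capacities at a fixed, moderate tolerance, or the dense example capacity when $P/\gamma^2$ is not small. In the avalanche regime, we prove that some update order escapes. Whether a random order escapes at the same load remains open.

## Appendix A: Fields, barriers, and descents

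In Lemmas A1–A4 all parameters are fixed and $N\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. There are $O(N)$ targets, so a w.o.p. statement about one holds for all of them simultaneously. Errors that vanish as $N\to\infty$ are written $o_N(1)$.

A centered variable $X$ has *proxy* $\varsigma^2$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$. Each coordinate of $x$ ranges over a subinterval of $[-1,1]$ of length 1.

### 1. Local fields

**Lemma A1.** Let $T_i$ be the type of neuron $i$, and let $\phi_i=\phi(T_i)$ for a fixed function $\phi$. If $F(T,g)$ is Lipschitz in $g$, then w.o.p.

$$
\frac1N\sum_iF\bigl(T_i,(J\phi)_i\bigr)=\mathbb E\,F\Bigl(T,\;x\cdot\mathbb E[\phi x]+\sqrt{\alpha V\,\mathbb E\phi^2}\;z\Bigr)+o_N(1).
$$

If $\mathbb E\phi^2>0$, this also holds when each $F(T,\cdot)$ is zero or the indicator of a half-line.

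*Proof.* There are finitely many types, and their frequencies converge w.o.p. Condition on concept 1. Its contribution to $(J\phi)_i$ is $x_1^i\cdot\mathbb E[\phi x]+o_N(1)$, uniformly in $i$.

Partition the neurons into blocks, each of one type and of size between $\sqrt N$ and $3\sqrt N$. For a block $B$ and $\mu\ge2$, put $m_\mu=N^{-1}\sum_{j\notin B}\phi_jx^j_\mu$. The other concepts contribute to neuron $i\in B$ the field

$$
g_i+\frac1N\sum_{\mu\ge2}\sum_{j\in B\setminus\{i\}}\phi_j\,x^i_\mu\cdot x^j_\mu,\qquad g_i=\sum_{\mu\ge2}x^i_\mu\cdot m_\mu .
$$

Given the entries of neuron $i$, the double sum consists of $O(N^{3/2})$ independent centered terms, each contributing $O(1/N)$. By Hoeffding's inequality their total is $o_N(1)$ w.o.p.

The vectors $\sqrt N m_\mu$ are i.i.d., uniformly sub-Gaussian, and have covariance $(\mathbb E\phi^2+o_N(1))C$. The Hoeffding and Bernstein inequalities give, w.o.p.,

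$$
\max_\mu\|m_\mu\|=o_N(1),\qquad \sum_\mu\|m_\mu\|^2=O(1),\qquad \sum_\mu m_\mu^{\mathsf T}Cm_\mu=\alpha V\,\mathbb E\phi^2+o_N(1).
$$

Given such $m_\mu$, the variables $g_i$ with $i\in B$ are i.i.d. and uniformly sub-Gaussian. By Lindeberg's theorem, they converge in law to the stated Gaussian. The average of $F$ over $B$ is therefore within any fixed distance of its limit with probability $1-e^{-\Omega(\sqrt N)}$.

A union bound over blocks proves the first claim. The second follows by bounding indicators above and below by Lipschitz functions. ∎

Taking $\phi=\omega$ shows that the flip costs $M_i=\tau_i((J\omega)_i-\theta)$ have the limiting law (2), jointly with the type.

### 2. Interactions among errors

For $v\in\{0,\pm1\}^N$, let $|v|$ be the size of its support. Put $h(\delta)=\delta\log(2e/\delta)$, which is increasing and less than 2 on $(0,1]$. At most $e^{Nh(\delta)}$ vectors have $|v|\le\delta N$. With $h=h(\delta)$, define

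$$
q_-(\delta)=3\sqrt{\alpha Vh},\qquad q_+(\delta)=200\Bigl[\sqrt{\alpha Vh}+(\gamma^2+L)h+\min\{P,h\}\Bigr].
$$

**Lemma A2.** Fix $0<\delta_0\le\delta\le1$. The following hold w.o.p.

(i) $v^{\mathsf T}Jv\ge-q_-(\delta)|v|$ whenever $|v|\le\delta N$.

(ii) $v^{\mathsf T}Jv\le q_+(\delta)|v|$ whenever $\delta_0N\le|v|\le\delta N$.

*Proof.* By Hoeffding's inequality, w.o.p. $\max|J_{ij}|=o_N(1)$ and $N^{-1}\sum_\mu\|x^i_\mu\|^2=\alpha\operatorname{Tr}C+o_N(1)$ for all $i$. Put $k=|v|>0$ and $Z_\mu=k^{-1/2}\sum_iv_ix^i_\mu$. Then, uniformly in $v$,

$$
\frac{v^{\mathsf T}Jv}{k}=\frac1N\sum_\mu\bigl(\|Z_\mu\|^2-\operatorname{Tr}C\bigr)+o_N(1). \tag{A1}
$$

For fixed $v$ the $Z_\mu$ are i.i.d. As $k\to\infty$, they converge in law to $\mathcal N(0,C)$, uniformly over the signs in $v$.

(i) Take $\lambda=\sqrt{h/(\alpha V)}$. As $k\to\infty$,

$$
\log\mathbb Ee^{-\lambda\|Z_\mu\|^2}\to-\tfrac12\log\det(I+2\lambda C)\le-\lambda\operatorname{Tr}C+\lambda^2V .
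$$

For $k$ above some constant $k_0$, the left side is thus at most $-\lambda\operatorname{Tr}C+\frac54\lambda^2V$. By Markov's inequality, the normalized sum in Eq. (A1) is below $-\frac52\sqrt{\alpha Vh}$ with probability at most $e^{-5Nh/4}$. A union bound covers all such $v$. For $k\le k_0$, use $\max|J_{ij}|=o_N(1)$.

(ii) We split the concepts according to the size of $Z_\mu$.

*Small overlaps.* Let $\Lambda=\|C\|\le P+\gamma^2+L$. Let $Y_\mu=\|Z_\mu\|^2$ if this is at most $k\Lambda^2/s$, and let $Y_\mu=0$ otherwise. Bernstein's inequality on a $\frac12$-net of the unit sphere gives

$$
\Pr(Y_\mu>t)\le5^se^{-t/(16\Lambda)}\qquad(t>0).
$$

For fixed $0<\lambda\le1/(32\Lambda)$, the variables $e^{\lambda Y_\mu}$ are therefore uniformly integrable, and

$$
\log\mathbb Ee^{\lambda Y_\mu}\to-\tfrac12\log\det(I-2\lambda C)<\lambda\operatorname{Tr}C+2\lambda^2V .
$$

Choose $\lambda=\min\{\sqrt{h/(\alpha V)},1/(32\Lambda)\}$. Except with probability $e^{-2Nh}$,

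$$
\frac1N\sum_\mu(Y_\mu-\operatorname{Tr}C)\le2\alpha\lambda V+\frac{2h}\lambda\le4\sqrt{\alpha Vh}+64\Lambda h. \tag{A2}
$$

By a union bound, this holds w.o.p. for all $v$ under consideration.

*Large overlaps.* Fix an integer $n>s/(\Lambda\delta_0)$. W.o.p., for every set $\mathcal I$ of at most $n$ concepts, the empirical joint law of their entries is within $o_N(1)$ of the true law. Let $K$ be the support of $v$, let $d=k/N$, and let $\operatorname{av}_K$ denote the average over $K$. Then

$$
\frac1N\sum_{\mu\in\mathcal I}\|Z_\mu\|^2\le\max_{\|e\|=1}d\,(\operatorname{av}_K|X|)^2,\qquad X_i=\sum_{\mu\in\mathcal I}e_\mu\cdot x^i_\mu. \tag{A3}
$$

If $X$ has proxy $\varsigma^2$, then

$$
d\,(\operatorname{av}_K|X|)^2\le\min\{\mathbb EX^2,\;2\varsigma^2h\}+o_N(1). \tag{A4}
$$

The first bound is Cauchy–Schwarz. For the second, Jensen's inequality gives $\operatorname{av}_K|X|\le\lambda^{-1}\log(2/d)+\lambda\varsigma^2/2+o_N(1)$, and we optimize over $\lambda$. The errors are uniform because $X$ is bounded and $d\ge\delta_0$.

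Since $\mathbb EX^2\le\Lambda$, the left side of Eq. (A3) is at most $\Lambda+o_N(1)$. Each concept removed by the truncation contributes more than $\delta_0\Lambda^2/s$ to it. Hence fewer than $n$ concepts were removed, and we may take $\mathcal I$ to be all of them.

Split $X$ into its sparse and dense parts. The sparse part has variance $P$ and proxy $\frac14$. For the dense part, write $\zeta_{\mu\nu}=\gamma c\chi_\mu+(\zeta_{\mu\nu}-\gamma c\chi_\mu)$, where $\chi_\mu=2\psi_\mu-1$. Hoeffding's lemma, applied first conditionally on the $\chi_\mu$ and then to them, gives the proxy

$$
\gamma^2+\gamma^2c^2\sum_\mu\Bigl(\sum_\nu e_{\mu\nu}\Bigr)^2\le\gamma^2+L .
$$

Equation (A4) applies to each part, so Eq. (A3) is at most $2\min\{P,h\}+4(\gamma^2+L)h+o_N(1)$. Add this to Eq. (A2) and use $Ph\le2\min\{P,h\}$. ∎

### 3. Energy barriers

Flipping a set $K$ changes $\omega$ to $\omega+v$, where $v_i=-\tau_i\mathbf 1_{i\in K}$. The energy changes by

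$$
H(\omega+v)-H(\omega)=\sum_{i\in K}M_i-\tfrac12v^{\mathsf T}Jv. \tag{A5}
$$

**Lemma A3.** Suppose $0<\delta\le\epsilon\rho$, $t\ge q_+(\delta)$, and $\mathbb E(t-M)_+<\delta t/2$. Then the target is protected w.o.p.

*Proof.* Let $|K|=\lfloor\delta N\rfloor$. By Lemma A2(ii), Eq. (A5) is at least $t|K|/2-\sum_i(t-M_i)_+$. By Lemma A1, this equals $N[\delta t/2-\mathbb E(t-M)_++o_N(1)]$. ∎

### 4. Escape from a target

Define

$$
q=q_-(3\epsilon\rho),\qquad \bar q=q+q_+(3\epsilon\rho),\qquad \pi=\Pr(M<-q,\ \omega\ne\psi).
$$

Let $f_*=\frac{\gamma c}2\sum_\nu x_\nu$, which is the value of $f$ for the concept target, and let

$$
W=L/2-\chi f_*+\sqrt{\alpha V\Pr(\omega\ne\psi)}\;z .
$$

Conditioning on $\chi$ shows that $W$ is centered, has variance at most $L\Gamma^2/4+\alpha V$, and has proxy $L/16+\alpha V$.

**Lemma A4.**

(i) If $\Pr(M<-q)>\epsilon\rho$, then w.o.p. the target is not stable.

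(ii) The same conclusion holds if $q_+(\epsilon\rho)\le L/8$ and, for some $0<\delta\le\epsilon\rho$, we have $\pi>\delta$ and

$$
2\mathbb E|f|+\sigma+|\theta|+\mathbb E(W-L/4)_+<L\delta/8. \tag{A6}
$$

(iii) If $\Pr(M<-\bar q)>2\epsilon\rho$, then w.o.p. no fixed point lies within distance $\epsilon\rho N$ of the target.

*Proof.* We first show that any set $K$ of at most $3\epsilon\rho N$ neurons with $M_i<-q$ can be flipped by a descent. Let $G_{ij}=\tau_i\tau_jJ_{ij}$. After a set $K'$ has been flipped, flipping $i\notin K'$ costs $M_i-\sum_{j\in K'}G_{ij}$.

By Lemma A2(i), every nonempty $K'\subseteq K$ satisfies $\sum_{i,j\in K'}G_{ij}\ge-q|K'|$. It therefore contains some $i$ with $\sum_{j\in K'}G_{ij}\ge-q$. Starting from $K$, remove such elements one at a time, and then flip them in the reverse order. Each flip costs at most $M_i+q<0$.

(i) By Lemma A1, we can choose such a set with $|K|>\epsilon\rho N$.

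(ii) Let $U$ be the set of neurons at which the target and its concept differ. Since $\pi>\delta$, a descent flips $\lceil\delta N\rceil$ neurons of $U$. We show that it can be continued inside $U$.

Suppose that $K\subseteq U$ has been flipped, with $\delta N\le|K|\le\epsilon\rho N$, and let $\omega+v$ be the current state. Put $A_j=\chi_j\bigl(J(\psi_1-\omega)\bigr)_j$. The costs of the individual flips in $U\setminus K$ sum to

$$
\sum_{i\in U\setminus K}M_i-(\psi_1-\omega-v)^{\mathsf T}Jv=\sum_{i\in U\setminus K}M_i-\sum_{j\in K}A_j+v^{\mathsf T}Jv. \tag{A7}
$$

By Lemma A1, the $A_j$ have the limiting law of $L/2-W-\chi f$. Hence

$$
\sum_{j\in K}A_j\ge\frac L4|K|-N\bigl[\mathbb E(W-L/4)_++\mathbb E|f|+o_N(1)\bigr].
$$

We also have $\sum_i|M_i|\le N[\mathbb E|f|+\sigma+|\theta|+o_N(1)]$, and $v^{\mathsf T}Jv\le L|K|/8$ by Lemma A2(ii). By Eq. (A6), the sum (A7) is negative. So some flip in $U\setminus K$ lowers the energy. We repeat this until $|K|>\epsilon\rho N$.

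(iii) Consider a state $\omega+v$ with $|v|\le\epsilon\rho N$. Choose a set $K'$ of $\lceil\epsilon\rho N\rceil$ unflipped neurons with $M_i<-\bar q$, and let $v'$ be its flip vector. Lemma A2 gives

$$
-4v'^{\mathsf T}Jv=(v-v')^{\mathsf T}J(v-v')-(v+v')^{\mathsf T}J(v+v')\le2\bar q|K'| .
$$

The individual flip costs on $K'$ sum to $\sum_{K'}M_i-v'^{\mathsf T}Jv<0$, so the state is not a fixed point. ∎

### 5. Conventions for the remaining proofs

From now on, $o(\cdot)$ and $O(\cdot)$ refer to the parameter sequence, and inequalities are asserted far enough along it. We allow $\alpha$ and $\theta$ to vary arbitrarily with the sequence, so the conclusions are uniform in them. The constant $\iota\in(0,\frac14)$ is fixed and arbitrary.

Call $(\alpha,\theta)$ *viable* if the probability that some target is stable does not tend to zero. A viable pair satisfies neither the hypothesis of Lemma A4(i) nor that of A4(ii).

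For $t>0$, we use the elementary bounds

$$
\mathbb E(X-t)_+\le\frac{\mathbb EX^2}{4t},\qquad \mathbb E(X-t)_+\le\frac{\varsigma^2}{t}e^{-t^2/(2\varsigma^2)}, \tag{A8}
$$

the second when $X$ has proxy $\varsigma^2$. We also use the Gaussian tail estimate

$$
\Pr(z>t)=O(d),\quad d\to0\quad\Longrightarrow\quad t\ge(1-o(1))\sqrt{2\log(1/d)}. \tag{A9}
$$

## Appendix B: Capacity for sparse examples

Here $f=m(\eta_1+\zeta_1)$ with $m=(1-2\gamma)a(1-a)$, so $|f|\le a$. The smallest value of $f$ on active neurons and its largest value on inactive neurons are

$$
f_1=m[(1-2\gamma)(1-a)-\gamma],\qquad f_0=m[\gamma-(1-2\gamma)a].
$$

Their gap is $\Delta=f_1-f_0=m(1-4\gamma)$. Put $y=\sqrt{2\ell_0}+\sqrt{2\ell_1}$. Equation (3) is the load at which $\sigma y=\Delta$.

### 1. Lower bound

Since $\limsup\gamma<\frac14$, the gap $\Delta$ is of order $a$. Suppose $\sigma\le\bar\sigma=(1-4\iota)\Delta/y$, and choose

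$$
t=\iota\Delta,\qquad \delta=e^{-\ell_0}/\ell_0^2\le\epsilon a,\qquad \theta=f_0+2t+\bar\sigma\sqrt{2\ell_0}=f_1-2t-\bar\sigma\sqrt{2\ell_1}.
$$

Apply Eq. (A8) separately to inactive and active neurons. Since $t/\bar\sigma\ge\iota\sqrt{2\ell_0}$,

$$
\mathbb E(t-M)_+\le\frac{\bar\sigma^2}t\bigl(e^{-\ell_0}+ae^{-\ell_1}\bigr)e^{-t^2/(2\bar\sigma^2)}\le te^{-(1+\iota^2)\ell_0}=o(\delta t).
$$

Moreover, $h=h(\delta)=O(ae^{-\ell_1}/\ell_0)$ and $1+L\le2e^{\ell_1}$. Thus

$$
q_+(\delta)=O\bigl(\bar\sigma\sqrt{h/a}+(1+L)h\bigr)=o(a),
$$

and Lemma A3 applies. Note that $|\theta|\le a$.

### 2. Upper bound from the initial errors

Let $(\alpha,\theta)$ be viable, with any $\gamma\in[0,\frac12]$. Consider two classes of neurons, both with $\omega\ne\psi$.

- Those active in the target but inactive in both its dense partner and the concept have probability at least $a/4$. They have $f=f_1$.
- Those with the opposite three entries have probability at least $\frac18$. They have $f=f_0$.

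If $\pi\le ad$ with $d\le\epsilon$, then Eq. (A9) gives

$$
f_1-\theta+q\ge(1-o(1))\,\sigma\sqrt{2\log\tfrac1d},\qquad \theta-f_0+q\ge(1-o(1))\,\sigma\sqrt{2\log\tfrac1{ad}}. \tag{B1}
$$

Since $q=O\bigl(\sigma\sqrt{\epsilon\log(1/(\epsilon a))}\bigr)$, adding these inequalities yields

$$
\Delta\ge(1-o(1))\,\sigma\Bigl(\sqrt{2\log\tfrac1{ad}}+\sqrt{2\log\tfrac1d}\Bigr). \tag{B2}
$$

By Lemma A4(i), we may take $d=\epsilon$. This forces $\Delta>0$, so every load is excluded when $\gamma\ge\frac14$. Equations (B1) and (B2) also give

$$
\sigma\le a,\qquad \alpha V\le1,\qquad |\theta|\le2a. \tag{B3}
$$

### 3. Upper bound from the avalanche

Put $d_1=\ell_0^2e^{-\ell_1}$, and suppose first that $d_1<\epsilon$. Then $L=e^{\ell_1}\ge\ell_0^2/\epsilon$. We check the conditions of Lemma A4(ii) with $\delta=ad_1$.

By Eq. (B3), $q_+(\epsilon a)=O(1+Lh(\epsilon))=o(L)$. The variable $W$ has proxy $L$, so

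$$
\mathbb E(W-L/4)_+\le4e^{-L/32}\le a .
$$

The left side of Eq. (A6) is therefore at most $6a$, while its right side is $a\ell_0^2/8$. Viability forces $\pi\le ad_1$.

Whether or not $d_1<\epsilon$, Eq. (B2) thus holds with $d=\min\{\epsilon,d_1\}$. Since $\log(1/d)\ge\ell_1-2\log\ell_0$, its bracket is at least $y-O(\sqrt{\log\ell_0})=(1-o(1))y$. This proves Theorem 1(1).

For Proposition 2, the extra hypothesis gives $\ell_1=\ell$ and $\bar q=o(\sigma y+a)$. If $\Pr(M<-\bar q)\le2\epsilon a$, the argument for Eq. (B1) applies with $\bar q$ in place of $q$ and $d=\epsilon$. It gives $\sigma y\le(1+o(1))\Delta$. At larger loads, Lemma A4(iii) applies. ∎

## Appendix C: Capacity for dense examples

### 1. A barrier criterion for dense targets

**Lemma C1.** Let $\rho=\frac12$, $\ell'\ge\ell$, and $\Delta>0$. Suppose that $M\ge\Delta+\tau(X_\zeta+X_\eta+\sigma z)$, where $\tau X_\zeta$ has proxy $o(\Delta^2/\ell')$. Suppose also that

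$$
\mathbb EX_\eta^2=o(\Delta^2e^{-\ell'}/\ell'^2),\qquad (\gamma^2+L)e^{-\ell'}=O(\Delta),\qquad P=o(\Delta).
$$

If $\sigma\sqrt{2\ell'}\le(1-4\iota)\Delta$, then the target is protected w.o.p.

*Proof.* Take $t=\iota\Delta$ and $\delta=e^{-\ell'}/\ell'^2$. Then

$$
(t-M)_+\le(-\tau X_\zeta-t)_++(-\tau X_\eta-t)_++\bigl(-\tau\sigma z-(1-3\iota)\Delta\bigr)_+ .
$$

By Eq. (A8), the three expectations are at most $\Delta e^{-2\ell'}$, $o(\delta\Delta)$, and $\Delta e^{-(1+\iota)\ell'}$. Their sum is $o(\delta t)$. Also $h(\delta)=O(e^{-\ell'}/\ell')$, so $q_+(\delta)=o(\Delta)$. Lemma A3 applies. ∎

### 2. Lower bound

For a dense example, $f=\frac\gamma2\bigl(x_1+c^2\sum_{\nu>1}x_\nu\bigr)$. Put $u=(s-1)c^3=sc^3+o(1)$. Then

$$
M=\tfrac{\gamma^2}2(1+u\tau\chi)-\tau\theta+\tau(X_\zeta+X_\eta+\sigma z), \tag{C1}
$$

where

$$
X_\zeta=\frac{\gamma c^2}2\sum_{\nu>1}(\zeta_\nu-\gamma c\chi),\qquad X_\eta=\frac\gamma2\Bigl(\eta_1+c^2\sum_{\nu>1}\eta_\nu\Bigr).
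$$

Given $(\tau,\chi)$, these variables are independent and centered. The first has proxy $\gamma^4uc/4$, and the second has variance $\gamma^2P(1+uc)/4$.

Put $\Delta=\gamma^2(1-u)/2$. If $\limsup u<1$, then $\Delta$ is of order $\gamma^2$ and $V\sim s\gamma^4$. Equation (4) is then asymptotically the load at which $\sigma\sqrt{2\ell_2}=\Delta$. Also $sc^2\le1/c$, so $c\ell_2\to0$. Lemma C1 with $\theta=0$ and $\ell'=\ell_2$ proves the lower bound.

### 3. Upper bound

Let $u$ stay away from 1, on either side, and let $(\alpha,\theta)$ be viable. The conditional variance of $X_\zeta+X_\eta$ is $o(\gamma^4(1+u))=o(\Delta^2)$.

Choose a value of $\tau$ with $\tau\theta\ge0$, and require $\chi=-\tau$. This event has probability $(1-c)/4$. By Chebyshev's inequality, it contains a set of types of probability at least $\frac15$ on which

$$
M\le\Delta+o(|\Delta|)-|\theta|+\tau\sigma z .
$$

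Since $q=o(\sigma)$, Eq. (A9) shows that $\pi\le d\le\epsilon$ implies

$$
\Delta+o(|\Delta|)-|\theta|\ge(1-o(1))\,\sigma\sqrt{2\log(1/d)}. \tag{C2}
$$

Lemma A4(i) allows $d=\epsilon/2$. This excludes every load if $\liminf u>1$. If $\limsup u<1$, it gives $\sigma=o(\gamma^2)$ and $|\theta|\le\gamma^2$.

In the latter case, put $\delta=\ell_2e^{-\ell_2}$ and suppose $\delta<\epsilon/2$. Then $e^{\ell_2}=sc^2$, so $L\delta=\gamma^2\ell_2$. We have

$$
q_+(\epsilon/2)=O\bigl(\sigma+Lh(\epsilon)+P\bigr)=o(L),\qquad \mathbb E(W-L/4)_+\le\frac{\Gamma^2}4+\frac{\alpha V}L=O(\gamma^2).
$$

Also $\mathbb E|f|=O(\gamma^2)$. Thus Eq. (A6) holds, and Lemma A4(ii) forces $\pi\le\delta$.

Whether or not $\delta<\epsilon/2$, Eq. (C2) therefore holds with $d=\min\{\epsilon/2,\delta\}$. Since $\log(1/d)\ge\ell_2-\log\ell_2$, this proves Theorem 1(2).

For Proposition 2, the extra hypothesis gives $\ell_2=\ell$ and $\bar q=o(\sigma+\gamma^2)$. So $\Pr(M<-\bar q)\le\epsilon$ implies Eq. (C2) with $d=\epsilon$. At larger loads, Lemma A4(iii) applies. ∎

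## Appendix D: Critical load for dense concepts

Now $\tau=\chi$ and $f=f_*$. Put $\Delta=L/2$ and write $M=\Delta-\chi\theta-Y$. Given $\chi$, the variable $Y$ is the sum of a centered Gaussian and $s$ centered terms bounded by $\gamma c/2$, all independent. Its variance is

$$
\Sigma^2=\tfrac14L\Gamma^2(1-\kappa^2)+\tfrac12\alpha V .
$$

It follows that

$$
\frac{2\ell\,\Sigma^2}{\Delta^2}=w+4\ell\alpha\,\frac{1+(s-1)\kappa^4}{s\kappa^4}. \tag{D1}
$$

We show that a load is achievable when this ratio has limit superior below 1, and excluded when it has limit inferior above 1. This gives Theorem 1(3), and also the scaling law in Sec. III C.

### 1. Lower bound

Suppose $\Sigma\sqrt{2\ell}\le(1-4\iota)\Delta$. Take $\theta=0$, $t=\iota\Delta$, $\delta=\epsilon/2$, and $\lambda=2\ell/\Delta$. Since $\lambda\gamma c=4\ell/(s\gamma c)\to0$, expanding the moment generating function of each summand gives

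$$
\log\mathbb Ee^{\lambda Y}\le(1+o(1))\lambda^2\Sigma^2/2\le(1+o(1))(1-4\iota)^2\ell .
$$

Therefore

$$
\mathbb E(t-M)_+\le\lambda^{-1}e^{-2(1-\iota)\ell}\,\mathbb Ee^{\lambda Y}\le\Delta e^{-(1+\iota)\ell}=o(\delta t).
$$

Because $w\le1$, we have $P+\gamma^2(1-c^2)=wL/(2\ell)=o(L)$. Hence $P=o(L)$ and $\gamma^2=O(L)$, so $q_+(\delta)=o(L)$. Lemma A3 applies.

### 2. Upper bound

We use Kolmogorov's lower exponential bound [17, Lemma 8.1]. For each $\iota>0$ there are $y_0,b_0>0$ with the following property. If $Y$ is a sum of independent centered variables bounded by $B$, with total variance $\Sigma^2$, then

$$
\Pr(Y>y\Sigma)\ge e^{-(1+\iota)y^2/2}\qquad\text{whenever }y\ge y_0\text{ and }yB\le b_0\Sigma .
$$

An independent Gaussian summand is allowed, because it is a limit of sums of small independent signs.

Suppose $\Sigma\sqrt{2\ell}\ge(1+4\iota)\Delta$, and take $y=\sqrt{2\ell}/(1+\iota)$. Then $y\gamma c/\Sigma=O(\ell/(s\gamma c))\to0$. Since $q=o(\Sigma)$, we also have $y\Sigma\ge\Delta+q$. Conditioning on a value of $\chi$ with $\chi\theta\ge0$ gives

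$$
\Pr(M<-q)\ge\tfrac12e^{-\ell/(1+\iota)}>\epsilon .
$$

Lemma A4(i) excludes the load.

If also $w\le1$, then $\bar q=O(\Sigma)+o(L)=o(\Sigma\sqrt\ell)$. The same estimate then holds with $\bar q$ in place of $q$, and Lemma A4(iii) completes the proof of Proposition 2. ∎

## Appendix E: Joint capacity

Put $y=\sqrt{2\log(1/(a\epsilon))}+\sqrt{2\ell}$ and $r=\gamma^2/P$. As $\gamma$ runs from 0 to $\frac12$, the ratio $r$ increases from 0 to $\infty$. Since $V=s(P^2+2P\gamma^2+R\gamma^4)$, we can define

$$
A(r)=\frac{P^2}{aVy^2}=\frac{\alpha_{\rm S}}{1+2r+Rr^2},\qquad B(r)=\frac{L^2}{4\ell V}=\frac{\alpha_{\rm D}Rr^2}{1+2r+Rr^2}.
$$

The function $A$ decreases and $B$ increases. They meet at the value of $r$ in Eq. (6), where both equal $\alpha_*$. Hence

$$
\max_r\min\{A(r),B(r)\}=\alpha_*. \tag{E1}
$$

For the concept target,

$$
M=L/2-\chi\theta+\chi(X_\zeta+X_\eta+\sigma z),
$$

where now $X_\zeta=\frac{\gamma c}2\sum_\nu(\zeta_\nu-\gamma c\chi)$ and $X_\eta=\frac{\gamma c}2\sum_\nu\eta_\nu$. Given $\chi$, the variable $X_\zeta$ has proxy $L^2/(4sc^2)=o(L^2/\ell)$. The variable $X_\eta$ has variance $LP/4$ and is independent of $(\chi,X_\zeta)$.

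### 1. Upper bound for every $\gamma$

Suppose that some threshold is viable for sparse examples. Their gap $m(1-4\gamma)$ is at most $P$. Equation (B2) with $d=\epsilon$ therefore gives $\alpha\le(1+o(1))A(r)$.

Suppose next that $\theta$ is viable for concepts. Let $m_\eta$ be a median of $X_\eta$, and choose a value of $\chi$ with $\chi(\theta-m_\eta)\ge0$. With probability at least $\frac14-o(1)$, the type has this value of $\chi$ and satisfies both

$$
\chi(X_\eta-m_\eta)\le0\qquad\text{and}\qquad |X_\zeta|\le L(sc^2)^{-1/4}.
$$

On this event, $M\le(1+o(1))L/2+\chi\sigma z$. Since $q=o(\sigma)$, Lemma A4(i) and Eq. (A9) give $\sigma\sqrt{2\ell}\le(1+o(1))L/2$. Equivalently, $\alpha\le(1+o(1))B(r)$.

Both error terms are uniform in $\gamma$, so Eq. (E1) proves Theorem 3(2).

### 2. Lower bound at $\gamma_*$

At $\gamma_*$, Eq. (6) gives

$$
\frac LP=sc^2r=\frac{2\sqrt\ell}{y\sqrt a}.
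$$

Since $y\ge2\sqrt{2\ell}$ and $P\le a$, we obtain $L\le\sqrt a$. Hence $\ell_1=\ell$, $\gamma_*\to0$, and $P\sim a$. The right side of Eq. (3) is then asymptotic to $A(r)=\alpha_*$. By Appendix B, whenever $\alpha\le(1-\iota)\alpha_*$, all sparse examples are protected w.o.p. at some threshold with $|\theta|\le a$.

The hypothesis $a\le\epsilon^3$ gives $y=O(\sqrt{\log(1/a)})$ and $a\log(1/a)\le3\epsilon^3\ell$. Therefore $P/L=O(\epsilon^{3/2})$. In particular,

$$
a=o(L),\qquad \mathbb EX_\eta^2=O(L^2\epsilon^{3/2})=o(L^2\epsilon/\ell^2).
$$

For any $|\theta|\le2a$, Lemma C1 thus applies to the concept with $\ell'=\ell$ and $\Delta=L/2-2a\sim L/2$. Taking the constant in that lemma small enough, all concepts are protected w.o.p. whenever $\alpha\le(1-\iota)B(r)=(1-\iota)\alpha_*$. This range of thresholds includes the one chosen for sparse examples, which proves Theorem 3(1).

By Eq. (B3), it also includes every threshold that is viable for sparse examples. Descents from a protected concept stay within $\epsilon N/2$ of it, whereas sparse examples lie at distance $(\frac12+o_N(1))N$ w.o.p. This proves Corollary 4. ∎
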